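# Minimax Rates for Population Effects of an Exposure Subject to Limit of Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When an exposure is left-censored at a limit of detection, generalized linear regression coefficients can still be estimated at the rate $n^{-1/2}$. We ask whether this extends to the mean response after every exposure is multiplied by a fixed factor. We use the semiparametric model of Kong and Nan, with bounded covariates, a nonzero exposure effect, and a regular error density that extends beyond the largest observable residual.

For logistic regression on log exposure, with a covariate index that has a regular density on an interval, the exact minimax rate is $n^{-\omega/2}$ times an explicit power of $\log n$. Here $\omega\in(0,1)$ is a ratio of elliptic integrals. In the same setting, the error distribution function at a point beyond the observable range has minimax rate $(\log n)^{-2}$.

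For Poisson regression on a bounded untransformed exposure, with covariates that vary the exposure continuously over more than a twofold range, the rate for an exposure reduction is
$$n^{-1/2}\exp\big[\{(\kappa+o(1))\log n\,\log\log n/\log\log\log n\}^{1/2}\big]$$
with an explicit $\kappa$. The lower bounds hold when only the unobservable tail is unknown, and two-stage estimators attain them.

## 1. Introduction

Assays for environmental chemicals often report only that a concentration is too small to measure. In the survey data analysed by Kong and Nan (2014), this happened to about a quarter of the urine arsenobetaine values. The usual summary of such a study is a regression coefficient. A regulator also needs to know what the prevalence of disease would be if every exposure were, say, halved. This is the mean response under a shift intervention (Díaz Muñoz and van der Laan, 2012), and it depends on the distribution of exposure below the limit of detection.

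Most work on censored covariates concerns the coefficients. Complete case analysis estimates them consistently (Nie et al., 2010). To recover information from the other subjects, Kong and Nan (2014) model the exposure by a semiparametric accelerated failure time model. Chen et al. (2022) treat several exposures, and Lee et al. (2024) give efficient estimators under random censoring. For population effects involving a left-censored mediator, Jiang, Hughes and Hejazi (2026) obtain identification from parametric assumptions.

Kong and Nan point out that the value of their model depends on how far beyond the limit the exposure distribution can be estimated. Their estimator stops at the largest observed residual. We determine what any estimator can learn past that point. The response carries information about the remaining tail, but not enough to extend root-$n$ theory to population effects.

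Theorems 1 and 2 give exact rates for logistic regression on log exposure, the model of their data analysis, under conditions on the density of the covariate index. Theorem 3 gives the rate for Poisson regression on a bounded untransformed exposure with a continuous and sufficiently wide covariate effect. Theorem 4 rules out the root-$n$ rate for logistic regression on untransformed exposure when the risk without exposure is below one half. We know of no earlier minimax rates for these quantities.

Several ideas come from elsewhere. Fox et al. (2012) identify logit mixtures through analyticity. Escanciano (2020) shows that their mixing distribution functions have infinite efficiency bounds. Power laws for noisy analytic extrapolation are studied by Demanet and Townsend (2019), Grabovsky and Hovsepyan (2021) and Brown and Grabovsky (2024). The preprint *Extrapolation beyond overlap* (2027) obtains minimax rates by polynomial extrapolation.

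Our logistic estimator combines the least squares method of Demanet and Townsend with the map onto an ellipse used by Cutkosky and Deo (1968). Polynomial methods for Poisson mixtures appear in Roueff and Rydén (2005) and Wu and Yang (2019). In our problem the domain of analyticity is set by the censoring and must be estimated. The observable part of the error distribution need not be root-$n$ estimable near its edge, and the least favourable alternatives must be regular densities. In the Poisson model, the rate comes from combining factorial moments of growing order across covariate values.

## 2. A semiparametric model

Let $Y$ be the response, $X$ a bounded vector of fully observed covariates, and $e^{-T}$ the concentration, which is detected when $T\le t_0$. We observe independent copies of $(Y,X,V,\Delta)$, where $V=\min(T,t_0)$ and $\Delta=1(T\le t_0)$. Given $(T,X)$, the response is normal, Bernoulli or Poisson, and
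$$E(Y\mid T,X)=\mu\{\beta_0+X'\beta+\gamma h(T)\},\qquad T=X'\alpha+\varsigma. \tag{1}$$
Here $\mu$ is the inverse canonical link. The error $\varsigma$ is independent of $X$, with distribution function $\eta$ and density $f$. Write $\theta=(\beta_0,\beta',\gamma)'$. We call $h(t)=-t$ the *log scale* and $h(t)=e^{-t}$ the *natural scale*.

If every concentration is multiplied by $c>0$, the mean response becomes
$$\Psi_c=E\,\mu\{\beta_0+X'\beta+\gamma h(T-\log c)\}.$$
Three of the six combinations of response and scale are simple:

- For normal regression on the log scale, $\Psi_c=EY+\gamma\log c$.
- For normal regression on the natural scale, $\Psi_c=cEY+(1-c)(\beta_0+EX'\beta)$.
- For Poisson regression on the log scale, $\Psi_c=c^\gamma EY$.

These are root-$n$ estimable whenever $\theta$ and $EY$ are. We study the other three.

Let $\tau=t_0-\operatorname{ess\,inf}X'\alpha$. An error larger than $\tau$ is censored for every value of $X$. For a continuously differentiable density put
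$$\mathcal I(f)=\sup f+\sup|\dot f|+\int_{\{f>0\}}\dot f^2/f .$$
Finiteness of $\mathcal I(f)$ is Condition 3 of Kong and Nan. Fix $\theta$, $\alpha$, the law of $X$ and a density $f_0$, and let
$$\mathcal F=\{f:\ f=f_0\text{ on }(-\infty,\tau],\ \ \mathcal I(f)\le \mathcal I(f_0)+1\}.$$
The law of $(\Delta Y,X,V,\Delta)$ is the same for all $f\in\mathcal F$.

A rate $r_n$ is *attained* by an estimator if its error is $O_p(r_n)$ uniformly over $\mathcal F$. It is a *lower bound* for a functional $\Psi$ if, for some $a>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\Psi}\ \sup_{f\in\mathcal F}\ \mathrm{pr}_f\{|\hat\Psi-\Psi(f)|\ge ar_n\}\ge1/4 .$$
The infimum includes estimators that know $\theta$, $\alpha$, $f_0$ and the law of $X$. A lower bound that is attained is the *minimax rate*. To simplify sample splitting we take the sample size to be $2n$, and we write $\ell=\log n$.

## 3. The two-stage methods

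### 3.1 Logistic regression on the log scale

Replacing $Y$ by $1-Y$ if necessary, take $\gamma>0$. Put
$$\sigma(u)=\frac{e^u}{1+e^u},\qquad U=\beta_0+X'(\beta-\gamma\alpha)-\gamma\tau,\qquad q(u)=E\,\sigma\{u-\gamma(\varsigma-\tau)\}.$$
Then $E(Y\mid X)=q(U)$ and $\Psi_c=Eq(U+d)$, where $d=\gamma\log c$. Thus $q$ must be extended beyond the support $[u_0,u_1]$ of $U$.

As a function of $z=e^u$, the contribution to $q$ from errors above $\tau$ is analytic in $\Omega=\mathbb C\setminus(-\infty,-1]$. We use a basis adapted to this domain. Let $z_j=e^{u_j}$ and $R(z)=(z+1)(z-z_0)(z_1-z)$, and define
$$\vartheta(z)=\frac{\pi}{I}\int_{z_0}^zR^{-1/2},\qquad I=\int_{z_0}^{z_1}R^{-1/2},\qquad \Lambda=\frac\pi I\int_{-1}^{z_0}|R|^{-1/2}. \tag{2}$$
By the Schwarz–Christoffel formula (Nehari, 1952, Ch. V), $\vartheta$ maps the upper half-plane conformally onto a rectangle. It sends $z_0,z_1,\infty,-1$ to the corners $0,\pi,\pi+i\Lambda,i\Lambda$. By reflection, $\xi=\cos\vartheta$ maps $\Omega$ conformally onto the interior of the ellipse with foci $\pm1$ and major semi-axis $\cosh\Lambda$. The function $b_j=\cos(j\vartheta)$ is the $j$th Chebyshev polynomial in $\xi$.

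*Stage 1. Estimation of the observable part.* From the first half of the sample, compute root-$n$ consistent estimators $\hat\theta$ and $\hat\alpha$. With $\mathbb P_n$ the empirical mean over that half, put
$$\hat\rho(t)=\mathbb P_n1(t_0-X'\hat\alpha\ge t),\qquad \hat\eta(t)=\frac{\mathbb P_n1(T-X'\hat\alpha\le t\le t_0-X'\hat\alpha)}{\hat\rho(t)}.$$
The numerator involves only detected values. This is the reduced-sample estimator discussed by Kaplan and Meier (1958). Let $\hat\tau$ be the largest $t$ with $\hat\rho(t)\ge n^{-1/4}$. Set $\hat F(s)=\hat\eta(\hat\tau+s/\hat\gamma)$ for $s\le0$, and
$$\hat q_0(u)=\sigma(u)\hat F(0)+\int_{-\infty}^0\dot\sigma(u-s)\hat F(s)\,ds .$$

*Stage 2. Estimation of the remaining part.* Index the second half by $i=1,\dots,n$, and compute the plug-in values $\hat U_i$. Construct $\hat\vartheta,\hat\Lambda,\hat\xi,\hat b_j$ from (2), with $[u_0,u_1]$ replaced by the range of the $\hat U_i$. Let $N$ be the largest integer with $Ne^{N\hat\Lambda}\le n^{1/2}$.

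Regress $Y_i-\hat q_0(\hat U_i)$ on $\hat b_0(e^{\hat U_i}),\dots,\hat b_N(e^{\hat U_i})$ by ordinary least squares, obtaining coefficients $\hat c_j$. With $\hat d=\hat\gamma\log c$, put
$$\hat\Psi_c=\frac1n\sum_{i=1}^n\Big\{\hat q_0(\hat U_i+\hat d)+\sum_{j=0}^N\hat c_j\hat b_j(e^{\hat U_i+\hat d})\Big\}. \tag{3}$$

### 3.2 Poisson regression on the natural scale

Let $A=e^{-X'\alpha}$ have essential infimum $a_0$ and essential supremum $a_1$. Put $W=e^{-\varsigma}$ and $\Phi(t)=Ee^{\gamma tW}$. With $(Y)_m=Y(Y-1)\cdots(Y-m+1)$,
$$E\{(Y)_me^{-m(\beta_0+X'\beta)}\mid X\}=\Phi(mA),\qquad \Psi_c=E\{e^{\beta_0+X'\beta}\Phi(cA)\}. \tag{4}$$
When $a_1>2a_0$, the intervals $[ma_0,ma_1]$ cover $[a_0,\infty)$. An exposure reduction requires $\Phi$ to the left of $a_0$. Fix a small tuning constant $\delta>0$.

*Stage 1.* Compute $\hat\theta$ and $\hat\alpha$ from the first half of the sample.

*Stage 2.* In the second half, put $\hat A_i=e^{-X_i'\hat\alpha}$, $\hat a_0=\min_i\hat A_i+\delta$ and $\hat a_1=\max_i\hat A_i-\delta$. Divide $[\hat a_0,\hat a_1]$ into $\lceil n^{1/2}/\ell\rceil$ equal bins. For $t\ge\hat a_0$ let $m=m(t)=\lceil t/\hat a_1\rceil$. Let $\tilde\Phi(t)$ be the average of $(Y_i)_me^{-m(\hat\beta_0+X_i'\hat\beta)}$ over the subjects whose $\hat A_i$ lies in the bin containing $t/m$.

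Put
$$B=\frac{(1+\delta)\log\ell}{\hat a_1},\qquad M=\Big\lceil\frac{(1+\delta)\ell}{2\log\log\ell}\Big\rceil,\qquad x_t=B(t-\hat a_0).$$
With $L_j$ the Laguerre polynomials, define
$$k_s(t)=Be^{-x_t}\sum_{j=0}^ML_j(x_s)L_j(x_t),\qquad \hat\Phi(s)=\int_{\hat a_0}^{\hat a_1\lfloor\ell\rfloor}k_s(t)\tilde\Phi(t)\,dt,$$
and
$$\hat\Psi_c=\frac1n\sum_{i=1}^ne^{\hat\beta_0+X_i'\hat\beta}\hat\Phi(c\hat A_i). \tag{5}$$
Either estimator is set to zero if it is undefined.

## 4. Asymptotic properties

The regularity conditions are listed in the Appendix. In Theorem 1, the number $k\ge1$ describes the density of $U$, which is of order $\{(u-u_0)(u_1-u)\}^{k-1}$. Let $p_0=\sigma(u_0)$ and $p_1=\sigma(u_1)$. These are the smallest and largest risks of a subject whose error equals $\tau$.

**Theorem 1** (Logistic regression, log scale). *Suppose Conditions 1–4 hold, $\gamma>0$, $c>0$ and $c\ne1$. Define $\nu=(1-p_1)/(1-p_0)$, and $\chi\in(0,\pi/2)$ by*
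$$\sin^2\chi=\begin{cases}1-p_0+p_0c^\gamma,&c<1,\\(1-p_1+p_1c^\gamma)^{-1},&c>1.\end{cases}$$
*Let*
$$\omega=\int_0^\chi\frac{dx}{(1-\nu\sin^2x)^{1/2}}\bigg/\int_0^{\pi/2}\frac{dx}{(1-\nu\sin^2x)^{1/2}}. \tag{6}$$
*Then the minimax rate for $\Psi_c$ is*
$$n^{-\omega/2}(\log n)^{\omega-1-k},$$
*and the estimator (3) attains it.*

Under these conditions, every fixed change in exposure costs a power of $n$. The estimator does not use $\omega$, $k$ or any other unknown quantity.

**Theorem 2** (The error distribution beyond the observable range). *For logistic regression on the log scale, suppose Conditions 1–4 hold. For every fixed $t>\tau$, the minimax rate for $\eta(t)$ is $(\log n)^{-2}$.*

So the response does allow consistent estimation of $\eta$ beyond the largest observable residual. However, no polynomial rate is possible at any fixed distance beyond it.

**Theorem 3** (Poisson regression, natural scale). *Let $0<c<1$, $\epsilon>0$ and*
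$$\Gamma_n=\Big\{2(1-c)\,\frac{a_0}{a_1}\,\frac{\log n\,\log\log n}{\log\log\log n}\Big\}^{1/2}.$$
*Under Conditions 1–3 and 5, $n^{-1/2}e^{(1-\epsilon)\Gamma_n}$ is a lower bound for $\Psi_c$. For all sufficiently small $\delta$, the estimator (5) attains $n^{-1/2}e^{(1+\epsilon)\Gamma_n}$.*

The loss relative to $n^{-1/2}$ exceeds every power of $\log n$ and is smaller than every power of $n$. The sequence $\Gamma_n$ depends on the model only through $\log(a_1/a_0)$. This is the range of $X'\alpha$, the greatest distance by which the residuals reach beyond the limit of detection.

**Theorem 4** (Logistic regression, natural scale). *Suppose Conditions 1 and 2 hold, $0<c<1$ and $\operatorname{ess\,sup}(\beta_0+X'\beta)<0$. Then, for some $a>0$, $n^{-1/2}\exp\{a(\log n)^{1/2}\}$ is a lower bound for $\Psi_c$.*

The proofs are in the Supplementary Material below.

## 5. Numerical results

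Table 1 evaluates the exponent in Theorem 1. The quantity $c^\gamma$ is the conditional odds ratio of the intervention. The last row also describes a protective exposure with risks between 0.1 and 0.2, after $Y$ is replaced by $1-Y$.

**Table 1.** The exponent $\omega/2$. The root-$n$ rate corresponds to 0.50.

| $(p_0,p_1)$ | $c^\gamma\to0$ | $c^\gamma=1/2$ | $c^\gamma=2$ | $c^\gamma=4$ |
|---|---|---|---|---|
| (0.10, 0.55) | 0.38 | 0.41 | 0.27 | 0.18 |
| (0.20, 0.60) | 0.33 | 0.38 | 0.26 | 0.18 |
| (0.80, 0.90) | 0.13 | 0.25 | 0.23 | 0.15 |

Apart from logarithms, an exponent of 0.25 means that halving the error takes sixteen times as many subjects. The two directions of intervention behave differently. By (6), the exponent has a positive limit as $c\to0$ and tends to zero as $c\to\infty$.

## 6. Discussion

Under the stated conditions, the accelerated failure time model identifies population effects although part of the error distribution is never observed. The precision of the regression coefficients does not carry over to those effects. Better estimators of $\theta$, $\alpha$ or the observable part of $\eta$ cannot help, because the lower bounds treat all three as known.

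Some cases remain open. We have no matching upper bound in Theorem 4, and do not claim that it is sharp. Theorem 3 does not cover $a_1\le2a_0$. Theorems 1 and 2 require the index to be supported on an interval, and they assume no positive lower bound on the concentration. Our results concern rates; we have not studied limiting distributions or finite-sample performance.

## Appendix: regularity conditions

**Condition 1.** $X$ is bounded and $\gamma\neq0$.

**Condition 2.** The density $f_0$ is continuously differentiable with $\mathcal I(f_0)<\infty$. It is positive on $[\tau,\infty)$, and $-\log f_0(t)$ grows at most polynomially as $t\to\infty$.

**Condition 3.** The estimators $\hat\theta$ and $\hat\alpha$ depend only on the data $(\Delta Y,X,V,\Delta)$, and are root-$n$ consistent under $f_0$.

**Condition 4.** For some $u_0<u_1$ and $k\ge1$, $U$ is supported on $[u_0,u_1]$, with a density between two positive multiples of $\{(u-u_0)(u_1-u)\}^{k-1}$. For some $a>0$ and integer $K\ge1$,
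$$\mathrm{pr}(t_0-X'\alpha\ge t)\ge a\min(1,\tau-t)^K\qquad(t<\tau).$$

**Condition 5.** The concentration $e^{-T}$ is bounded, $a_1>2a_0$, and $A$ has a density bounded away from zero on each compact subset of $(a_0,a_1)$.

**Remark.** The tail requirement in Condition 2 allows normal, finite normal mixture, logistic and $t$ tails.

Condition 3 is the usual property of the complete case estimator and of rank estimators (Nan, Kalbfleisch and Yu, 2009), which also form the first stage of Kong and Nan. It then holds uniformly over $\mathcal F$, since the law of these data does not vary. It is not used for the lower bounds.

Condition 4 holds if $X$ is supported on a box, with a density bounded above and away from zero there, and $\beta-\gamma\alpha\ne0$. In that case $k$ is the number of nonzero entries of $\beta-\gamma\alpha$.

## Supplementary Material

Throughout, $C$ denotes a positive constant that may change from line to line and does not depend on $n$ or on $f\in\mathcal F$. All $O_p$ statements are uniform over $\mathcal F$.

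For upper bounds we condition on $\mathcal G$, which consists of the first half of the sample and the covariates in the second half. We work on events of probability arbitrarily close to one on which the relevant $O_p$ bounds hold with fixed constants.

### S1. A two-point bound

**Lemma 1.** *Let $Y$ be discrete, $f_1\in\mathcal F$, and $\pi_j(y\mid X)=\mathrm{pr}_{f_j}(Y=y,\Delta=0\mid X)$. Suppose*
$$E\sum_y\frac{\{\pi_1(y\mid X)-\pi_0(y\mid X)\}^2}{\pi_0(y\mid X)}\le\frac1{4n}. \tag{7}$$
*Then any estimator of a functional $\Psi$ has error at least $|\Psi(f_1)-\Psi(f_0)|/2$ with probability at least $1/4$ under $f_0$ or under $f_1$.*

*Proof.* The two laws agree on $\{\Delta=1\}$, so the left side of (7) is their chi-squared divergence. For $2n$ observations the divergence is at most $e^{1/2}-1<1$, and the total variation distance is at most $1/2$. The two error probabilities of any test therefore sum to at least $1/2$. Apply this to the test that selects the value of $\Psi$ nearer to the estimate. ∎

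### S2. Technical lemmas

Lemmas 2–5 use the notation of Section 3.1. Put $v(u)=\operatorname{Im}\vartheta(e^u)$. It is zero on $[u_0,u_1]$ and lies in $(0,\Lambda)$ elsewhere. Moreover,
$$|b_j(e^u)|\le e^{jv(u)},\qquad b_j(e^u)=\cosh\{jv(u)\}\quad\text{for even } j \text{ and } u\notin[u_0,u_1]. \tag{8}$$
On the upper side of the cut, $\vartheta(-e^s+i0)=\varphi(s)+i\Lambda$ for $s>0$. Here $\varphi$ increases from $0$ to $\pi$, with
$$\dot\varphi(s)=(\pi/I)\,e^s\{(e^s-1)(e^s+z_0)(e^s+z_1)\}^{-1/2}. \tag{9}$$
We write $s(\varphi)$ for its inverse.

A function $G$ analytic in $\Omega$ has a locally uniformly convergent expansion $G=\sum_{j\ge0}c_jb_j$. For $0<v<\Lambda$,
$$|c_j|\le2e^{-jv}\max_{|\operatorname{Im}\vartheta|=v}|G|. \tag{10}$$
This is the Chebyshev expansion of $G\circ\xi^{-1}$ in the ellipse (Trefethen, 2013, Theorem 8.1).

**Lemma 2.** *The following hold with constants that are locally uniform in $(u_0,u_1)$.*

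*(i) Let $g$ be real, integrable and of bounded variation on $[0,\infty)$, and let $G(z)=\int_0^\infty z(z+e^s)^{-1}g(s)\,ds$. For $j\ge1$,*
$$c_j=-\frac2{\sinh(j\Lambda)}\int_0^\pi g\{s(\varphi)\}\sin(j\varphi)\,d\varphi, \tag{11}$$
*and $|c_j|\le C\{\sup|g|+\mathrm{TV}(g)\}\,j^{-1}e^{-j\Lambda}$.*

*(ii) As a function of $z=e^u$, the derivative $\sigma^{(l)}(u)$ has coefficients $|c_j|\le C_l\,j^{2l+2}e^{-j\Lambda}$ for $j\ge1$.*

*Proof.* (i) First let $g$ be smooth with compact support in $(0,\infty)$. By the Plemelj formula, $G$ extends continuously to the closed upper half-plane, including infinity, and $\operatorname{Im}G(-e^s+i0)=\pi g(s)$. On the line $\vartheta=\varphi+iv$,
$$\operatorname{Im}G=-\sum_jc_j\sinh(jv)\sin(j\varphi).$$
Taking sine coefficients and letting $v\uparrow\Lambda$ gives (11). A general $g$ is a limit of such functions, both in $L_1$ and boundedly almost everywhere, and both sides of (11) pass to the limit. Integration by parts gives the bound.

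(ii) The function is rational in $z$ and bounded at infinity. Its only pole is at $-1$, of order $l+1$. By (2), $|\vartheta(z)-i\Lambda|\le C|1+z|^{1/2}$ in the closed upper half-plane. Hence $|1+z|\ge C^{-1}j^{-2}$ when $|\operatorname{Im}\vartheta|=\Lambda\{1-1/(2j)\}$. Apply (10) on this curve. ∎

**Lemma 3.** *Assume Condition 4. For a real polynomial $P$ of degree at most $N$, with $N\ge1$, put $\|P\|^2=EP\{\xi(e^U)\}^2$. If $\vartheta$ is a complex number with $v=|\operatorname{Im}\vartheta|\le\Lambda+1$, then*
$$|P(\cos\vartheta)|\le C\max(v,1/N)^{-\lceil k\rceil-1}e^{Nv}\|P\|.$$

*Proof.* By (2) and Condition 4, $\vartheta(e^U)$ has a density of order $\sin^{2k-1}\varphi$ on $[0,\pi]$. Let $r=\lceil k\rceil$. The trigonometric polynomial $\sin^r\vartheta\,P(\cos\vartheta)$ has degree at most $N+r$ and $L_2$ norm at most $C\|P\|$.

For $v>0$, Parseval's identity and the Cauchy–Schwarz inequality bound its modulus by $C\|P\|e^{(N+r)v}(1-e^{-2v})^{-1/2}$. Since $|\sin\vartheta|\ge\sinh v$, the claim follows for $v\ge1/N$. The maximum principle gives it for $v<1/N$. ∎

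Put $F(s)=\eta(\hat\tau+s/\hat\gamma)$ and $\bar q(u)=\int\sigma(u-s)\,dF(s)$.

**Lemma 4.** *Under Conditions 1–4, $\hat\tau-\tau=O_p(n^{-1/(4K)})$ and $\hat F(0)-F(0)=O_p(n^{-1/4})$. Moreover,*
$$\bar q(u)-\hat q_0(u)=\int_0^\infty\sigma(u-s)\,dF(s)+\sum_{l=0}^Ke_l\,\sigma^{(l)}(u)+r(u), \tag{12}$$
*where $\max_l|e_l|=O_p(n^{-1/4})$ and $\sup_u|r(u)|=O_p(n^{-1/2})$.*

*Proof.* Replace $\hat\alpha$ by an arbitrary vector $a$ in the numerator and denominator of $\hat\eta(t)$. The indicators are those of intersections of at most two half-spaces, and so form a VC class. Hence, uniformly in $(a,t)$ and in the underlying law, these averages are within $O_p(n^{-1/2})$ of
$$E\big[1(t_0-X'a\ge t)\,\eta\{t+X'(a-\alpha)\}\big]\quad\text{and}\quad\mathrm{pr}(t_0-X'a\ge t)$$
(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Since $\eta$ is Lipschitz and $X$ is bounded,
$$\sup_{t\le\hat\tau}\hat\rho(t)|\hat\eta(t)-\eta(t)|=O_p(n^{-1/2}).$$

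Also $\hat\tau\le\tau+O_p(n^{-1/2})$, and Condition 4 gives, uniformly in $t$,
$$\hat\rho(t)\ge C^{-1}\min\{1,(\tau-t)_+\}^K-O_p(n^{-1/2}).$$
These facts give the rate for $\hat\tau$. They also allow $\tau$ to be replaced by $\hat\tau$ in the last display. Recall that $\hat\rho\ge n^{-1/4}$ up to $\hat\tau$. Thus $D=F-\hat F$ satisfies
$$\sup_{s\le0}|D(s)|=O_p(n^{-1/4}),\qquad \sup_{s\le0}\min(1,|s|)^K|D(s)|=O_p(n^{-1/2}).$$

By integration by parts, the left side of (12) minus the first term on the right equals
$$\sigma(u)D(0)+\int_{-\infty}^0\dot\sigma(u-s)D(s)\,ds.$$
The integral over $s<-1$ is $O_p(n^{-1/2})$. On $[-1,0]$, expand $\dot\sigma(u-s)$ in powers of $s$ through degree $K-1$. The remainder is at most $C|s|^K$ and contributes $O_p(n^{-1/2})$. The other terms are multiples of $\sigma^{(l)}(u)$, with coefficients at most $\sup|D|$ in absolute value. ∎

For the lower bounds, put
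$$H(z)=z\exp\{-(1+z)^{1/4}-(1+z)^{-1/4}\},$$
with principal branches. Let $g_M(s)=\pi^{-1}\operatorname{Im}(Hb_M)(-e^s+i0)$ for $s>0$, and $g_M(s)=0$ for $s\le0$. Let $N_0$ be the largest integer with $N_0e^{N_0\Lambda}\le n^{1/2}$. Then $N_0\asymp\ell$ and $e^{N_0\Lambda}\asymp n^{1/2}/\ell$.

**Lemma 5.** *Assume Conditions 1, 2 and 4. There is $\delta_0>0$ such that, for $1\le M\le N_0$,*
$$f_1(t)=f_0(t)+\delta_0n^{-1/2}\gamma\, g_M\{\gamma(t-\tau)\}$$
*belongs to $\mathcal F$ and satisfies (7). Passing from $f_0$ to $f_1$ adds $\delta_0n^{-1/2}(Hb_M)(e^u)$ to $q(u)$.*

*Proof.* In $\Omega$ we have $|b_M|\le e^{M\Lambda}$ and
$$|H(z)|\le|z|\exp\{-2^{-1/2}(|1+z|^{1/4}+|1+z|^{-1/4})\}.$$
Apply Cauchy's formula to $(Hb_M)(z)/z$ on a contour that surrounds the cut. The large and small circles contribute nothing in the limit. The boundary values on the two sides of the cut are complex conjugates. This gives
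$$(Hb_M)(z)=\int_0^\infty\frac z{z+e^s}\,g_M(s)\,ds,$$
which proves the last assertion. Letting $z\to+\infty$ gives $\int g_M=0$.

By (9) and the form of $H$, the function $g_M$ is continuously differentiable on $\mathbb R$, and
$$|g_M(s)|+|\dot g_M(s)|\le CMe^{M\Lambda}\exp(-e^{s/4}/2).$$
Condition 2 and $M\le N_0$ now give $|f_1-f_0|+|\dot f_1-\dot f_0|\le C\delta_0f_0$. For small $\delta_0$, therefore, $f_1$ is a density in $\mathcal F$.

The two probabilities $\pi_0(y\mid X)$ are bounded away from zero. They change by $\pm\delta_0n^{-1/2}(Hb_M)(e^U)$, and $|b_M(e^U)|\le1$. So (7) holds for small $\delta_0$. ∎

For the natural scale we use the Laguerre polynomials $L_j(x)=\sum_{l=0}^j\binom jl(-x)^l/l!$. They are orthonormal for $e^{-x}dx$ on $(0,\infty)$, and satisfy
$$|L_j(x)|\le e^{x/2}\quad(x\ge0),\qquad e^{zx}=\frac1{1-z}\sum_{j\ge0}\Big(\frac z{z-1}\Big)^jL_j(x)\quad(|z|<1/2) \tag{13}$$
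(Szegő, 1975, (7.21.3) and (5.1.9)). For $x>0$ we also have
$$1\le L_M(-x)\le e^{2(Mx)^{1/2}},\qquad L_M(-x)\ge e^{\{2-o(1)\}(Mx)^{1/2}}, \tag{14}$$
where the last bound holds when $Mx\to\infty$ and $x/M\to0$. The upper bound in (14) follows from $\binom Ml\le M^l/l!$. For the lower bound, keep the term $l=\lfloor(Mx)^{1/2}\rfloor$, use $\binom Ml\ge(M-l)^l/l!$, and apply Stirling's formula.

**Lemma 6.** *Assume Conditions 1 and 2, and fix a nondegenerate compact interval $\mathcal W\subset(0,e^{-\tau})$. Let $B>0$, and let $P(x)=\sum_jP_jx^j$ be a real polynomial of degree $D\ge1$. There are a continuously differentiable function $g$ and a probability density $\psi$, both supported in $\mathcal W$, such that*
$$\int e^{\gamma tw}g(w)\,dw=t\,P\{B(t-a_0)\}\int e^{\gamma tw}\psi(w)\,dw\qquad\text{for all }t, \tag{15}$$
$$\sup|g|+\sup|\dot g|\le CD^3\sum_j|P_j|(CBD)^j. \tag{16}$$
*If the right side of (16) is $o(n^{1/2})$, then for fixed $\delta_0$ and large $n$,*
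$$f_1(t)=f_0(t)+\delta_0n^{-1/2}e^{-t}g(e^{-t})$$
*belongs to $\mathcal F$.*

*Proof.* Let $\psi$ be the convolution of $D+4$ uniform densities of equal width, chosen so that its support is $\mathcal W$. It has $D+2$ continuous derivatives, with $\sup|\psi^{(j)}|\le(CD)^{j+1}$ for $j\le D+2$.

Put $\mathcal D=-\gamma^{-1}d/dw$ and $g=\mathcal DP\{B(\mathcal D-a_0)\}\psi$. Integration by parts gives (15), and the derivative bounds give (16). Taking $t=0$ in (15) gives $\int g=0$. Finally, $f_0$ is bounded away from zero on the compact interval where it is perturbed, and the perturbation and its derivative tend to zero uniformly. ∎

### S3. Proof of Theorem 1

On $[u_0,u_1]$, the function $v(u+d)$ has a unique maximum $v_*$. It is attained at $u_0$ if $c<1$ and at $u_1$ if $c>1$. By (2),
$$\Lambda-v_*=\frac\pi I\int_{-1}^{z_0c^\gamma}|R|^{-1/2}\quad(c<1),\qquad \Lambda-v_*=\frac\pi I\int_{z_1c^\gamma}^\infty|R|^{-1/2}\quad(c>1).$$
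Substitute $1+z=(1+z_0)\sin^2x$ in the first integral and $1+z=(1+z_1)/\sin^2x$ in the second. In both cases
$$|R|^{-1/2}|dz|=2(1+z_1)^{-1/2}(1-\nu\sin^2x)^{-1/2}dx,$$
so $v_*=\Lambda(1-\omega)$.

The derivative of $v(u+d)$ at the maximizing endpoint is finite and nonzero. Condition 4 therefore gives, for $|M-N_0|\le1$,
$$n^{-1/2}Ee^{Mv(U+d)}\asymp n^{-1/2}M^{-k}e^{Mv_*}\asymp n^{-\omega/2}\ell^{\,\omega-1-k}=:r_n. \tag{17}$$

**Lower bound.** Apply Lemma 5 with $M$ the even member of $\{N_0-1,N_0\}$. The variable $H(e^{U+d})$ lies between two positive constants. By (8),
$$\Psi_c(f_1)-\Psi_c(f_0)\ge\delta_0n^{-1/2}\{C^{-1}Ee^{Mv(U+d)}-C\}.$$
This is of order $r_n$ by (17), and Lemma 1 completes the argument.

**Upper bound.** We proceed in three steps.

*Step 1: the estimated design.* By Lemma 4 and Condition 4, $\max_i|\hat U_i-U_i|$ and the errors in the two estimated endpoints are $O_p(n^{-a})$ for some $a>0$. Rescaling $[z_0,z_1]$ to $[0,1]$ in (2) shows that $\Lambda$ and $\vartheta(e^u)$ are locally Hölder of order $1/2$ in $(u,u_0,u_1)$. With $\hat v(u)=\operatorname{Im}\hat\vartheta(e^u)$, it follows that
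$$|\hat\Lambda-\Lambda|+\max_i|\hat\xi(e^{\hat U_i})-\xi(e^{U_i})|+\max_i|\hat v(\hat U_i+\hat d)-v(U_i+d)|=O_p(n^{-a/2}). \tag{18}$$
In particular, $|N-N_0|\le1$ with probability tending to one.

Put $\|P\|_n^2=n^{-1}\sum_iP\{\hat\xi(e^{\hat U_i})\}^2$. For degree at most $N$, Lemma 3 and Markov's polynomial inequality bound $|P|$ and $|\dot P|$ on $[-1,1]$ by $CN^C\|P\|$. The empirical distribution function of the $U_i$ has uniform error $O_p(n^{-1/2})$. Together with (18), this gives
$$\|P\|_n^2=\{1+o_p(1)\}\|P\|^2 \tag{19}$$
uniformly over these polynomials.

*Step 2: the regression.* The quantity $\hat\tau$ cancels from $\hat U_i-\hat\gamma(\varsigma-\hat\tau)$. Also, $(1+|t|)\dot\sigma(u-bt)$ is bounded in $t$, uniformly for bounded $u$ and for $b$ near $\gamma$. Hence, uniformly in $i$,
$$q(U_i)=\bar q(\hat U_i)+O_p(n^{-1/2}),\qquad q(U_i+d)=\bar q(\hat U_i+\hat d)+O_p(n^{-1/2}). \tag{20}$$

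Let $G(e^u)$ be the right side of (12) without $r(u)$, and expand $G=\sum_jc_j\hat b_j$. Since $\int|\dot f|\le\mathcal I(f)^{1/2}$, the density of $F$ has bounded variation. Lemmas 2 and 4 give
$$|c_j|\le C(j^{-1}+n^{-1/4}j^{2K+2})e^{-j\hat\Lambda}\qquad(j\ge1).$$
Let $G_N$ be the sum of the terms with $j\le N$. On compact sets $\hat\Lambda-\hat v(u)$ is bounded away from zero, so there
$$|(G-G_N)(e^u)|\le CN^{-1}e^{-N\hat\Lambda}e^{N\hat v(u)}\le Cn^{-1/2}e^{N\hat v(u)}. \tag{21}$$

By (12), (20) and (21), the Stage 2 responses equal $G_N(e^{\hat U_i})+\zeta_i+\varepsilon_i$. Given $\mathcal G$, the $\zeta_i$ are fixed with $|\zeta_i|\le Cn^{-1/2}$. The $\varepsilon_i$ are independent, with mean zero and variance at most $1/4$.

Identify $G_N$ and the fitted function $\hat G_N$ with polynomials in $\hat\xi$. Let $\mathcal L$ be a $\mathcal G$-measurable linear functional on polynomials of degree at most $N$, with dual norm $\|\mathcal L\|_n$. Its Riesz representer gives
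$$\mathcal L(\hat G_N-G_N)=n^{-1}\sum_iw_i(\zeta_i+\varepsilon_i),\qquad n^{-1}\sum_iw_i^2=\|\mathcal L\|_n^2.$$
Consequently
$$E\{\mathcal L(\hat G_N-G_N)^2\mid\mathcal G\}\le Cn^{-1}\|\mathcal L\|_n^2. \tag{22}$$

*Step 3: the extrapolation.* Take $\mathcal L(P)=n^{-1}\sum_iP\{\hat\xi(e^{\hat U_i+\hat d})\}$. Apply Lemma 3, (18) and (19), treating the terms with $v(U_i+d)\le v_*/2$ separately. This gives
$$\|\mathcal L\|_n\le CN^Ce^{Nv_*/2}+\frac Cn\sum_ie^{(N_0+1)v(U_i+d)}=O_p(n^{1/2}r_n),$$
where the last step uses (17) and Markov's inequality. By (22), $\mathcal L(\hat G_N-G_N)=O_p(r_n)$.

By (21) and the same calculation, the average of $|G-G_N|$ at the points $e^{\hat U_i+\hat d}$ is $O_p(r_n)$. The remaining errors come from $r$, from (20), and from $n^{-1}\sum_iq(U_i+d)-\Psi_c$. Each is $O_p(n^{-1/2})$. ∎

### S4. Proof of Theorem 2

**Lower bound.** Take $\gamma>0$, and put $s_*=\gamma(t-\tau)$ and $\varphi_*=\varphi(s_*)\in(0,\pi)$. The function
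$$Q(\varphi)=H(-e^{s(\varphi)}+i0)\,\dot s(\varphi)$$
is smooth on $[0,\varphi_*]$, vanishes to all orders at $0$, and is nonzero at $\varphi_*$. On the upper side of the cut, $b_M=\frac12e^{M\Lambda-iM\varphi}+O(e^{-M\Lambda})$. Two integrations by parts give
$$\int_0^{s_*}g_M=\frac{e^{M\Lambda}}{2\pi M}\Big[|Q(\varphi_*)|\cos\{M\varphi_*-\arg Q(\varphi_*)\}+O(M^{-1})\Big].$$
Since $0<\varphi_*<\pi$, the cosine is bounded away from zero for at least one $M\in\{N_0-1,N_0\}$. For this $M$, the alternative in Lemma 5 changes $\eta(t)$ by an amount of order $n^{-1/2}e^{M\Lambda}/M\asymp\ell^{-2}$. Apply Lemma 1.

**Upper bound.** Now let $s(\varphi)$ refer to the estimated map, and define $\varphi_*$ by $s(\varphi_*)=\hat\gamma(t-\hat\tau)$. With probability tending to one, $\varphi_*$ lies in a fixed compact subset of $(0,\pi)$. Put
$$g(\varphi)=\dot F\{s(\varphi)\},\qquad w(\varphi)=\dot s(\varphi)1(\varphi\le\varphi_*),$$
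so that $\eta(t)=F(0)+\int_0^\pi gw$. Extend $g$ and $w$ to odd $2\pi$-periodic functions, with sine coefficients $g_j$ and $w_j$.

Let $J=\lfloor N/2\rfloor$ and $\hat g_j=-\hat c_j\sinh(j\hat\Lambda)/\pi$. By Lemma 3 and (19), each coefficient functional has dual norm at most $CN^C$. Since $e^{J\hat\Lambda}\le n^{1/4}$, Lemma 2, Lemma 4 and (22) give
$$\max_{1\le j\le J}|\hat g_j-g_j|=O_p(N^Cn^{-1/4}).$$

Let $\mathcal V$ be convolution with a Jackson kernel of degree at most $J$, and let $\lambda_j$ be its Fourier multipliers. This kernel is an even probability density on $[-\pi,\pi]$ with first absolute moment $O(1/J)$ (DeVore and Lorentz, 1993, Ch. 7). Estimate $\eta(t)$ by
$$\hat F(0)+\frac\pi2\sum_{j=1}^J(2\lambda_j-\lambda_j^2)\hat g_jw_j .$$
By Parseval's identity, its error is
$$-\int_0^\pi(g-\mathcal Vg)(w-\mathcal Vw)+O_p(N^Cn^{-1/4}).$$

Both $g$ and $w$ are bounded and of bounded variation, so both factors have $L_1$ norm $O(1/J)$. Since $\dot f$ is bounded, $g$ is Lipschitz near $\varphi_*$. Thus the first factor is uniformly $O(1/J)$ in a small fixed neighbourhood of $\varphi_*$.

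By (9), $\dot s(0)=0$ and $\ddot s$ is bounded on $[0,\varphi_*]$. So the extension of $w$ is Lipschitz apart from its jumps at $\pm\varphi_*$. Thus the second factor is uniformly $O(1/J)$ on the rest of $[0,\pi]$. The integral is therefore $O(J^{-2})=O(\ell^{-2})$. ∎

### S5. Proof of Theorem 3

**Lower bound.** Fix $\varepsilon\in(0,1/4)$ and an integer $r\ge4/\varepsilon$. In this part of the proof put
$$B=\frac{(1-2\varepsilon)\log\ell}{a_1},\qquad M=\Big\lfloor\frac{(1-\varepsilon)\ell}{2\log\log\ell}\Big\rfloor,\qquad J=\lceil\ell^{1-\varepsilon/2}\rceil .$$
With $y_l=2^{l+1}rJ$, define
$$Q(x)=\prod_{l=1}^r(1-x/y_l)^{y_l/(2r)},\qquad P=QL_M .$$
The factor $Q$ keeps the factorial moments of low order small.

We have $Q\ge1$ for $x\le0$, and $0\le Q(x)\le e^{-x/2}$ for $0\le x\le J$. For all $x\ge0$, using $\log y\le y^{1/2}$,
$$\log|Q(x)|\le\frac x{2r}\sum_{l:\,y_l\le x}\frac{\log(x/y_l)}{x/y_l}\le\frac x{2r}\sum_{j\ge0}2^{-j/2}\le\frac{2x}r .$$
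With (13), this gives
$$P\ge L_M\ \text{ on }(-\infty,0],\qquad |P|\le1\ \text{ on }[0,J],\qquad P(x)^2\le e^{(1+\varepsilon)x}\ \text{ on }[0,\infty). \tag{23}$$
Let $f_1$ be given by Lemma 6, for any fixed $\mathcal W$.

*Step 1: membership in $\mathcal F$.* We have $\deg Q\le2^{r+1}J=o(M/\log\ell)$, so $D=\deg P\le2M$ for large $n$. Put $x=CBD$, which exceeds $M$ for large $n$. Then
$$\sum_j|P_j|x^j\le L_M(-x)Q(-x)\le2^M\frac{x^M}{M!}(1+x)^{\deg Q}\le(CB)^M.$$
The last expression is $n^{(1-\varepsilon)/2+o(1)}$, so $f_1\in\mathcal F$ for large $n$.

*Step 2: the divergence.* Given $X$, let $\lambda(w)=e^{\beta_0+X'\beta+\gamma Aw}$ and $\mu_m=\int\lambda^mg$. By (15), $\mu_0=0$ and $|\mu_m|\le C^m|P\{B(mA-a_0)\}|$.

For $0<w<e^{-\tau}$, $\lambda(w)$ lies between two positive constants. Hence $\pi_0(y\mid X)\ge C^{-1}\lambda_0^y/y!$ for some $\lambda_0>0$. Expanding $e^{-\lambda}$ gives
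$$\pi_1(y\mid X)-\pi_0(y\mid X)=\frac{\delta_0n^{-1/2}}{y!}\sum_{l\ge0}\frac{(-1)^l\mu_{y+l}}{l!}.$$
By the Cauchy–Schwarz inequality, the left side of (7) is at most
$$\frac{C\delta_0^2}nE\sum_{y,l}\frac{\mu_{y+l}^2}{y!\,l!\,\lambda_0^y}\le\frac{C\delta_0^2}nE\sum_{m\ge1}\frac{C^m}{m!}P\{B(mA-a_0)\}^2 .$$
The argument of $P$ lies in $[0,(1-2\varepsilon)m\log\ell]$. For $m\le J/\log\ell$, (23) gives $P^2\le1$. For larger $m$ it gives
$$P^2\le\ell^{(1-\varepsilon)m}\le(m\,\ell^{-\varepsilon/2}\log\ell)^m.$$
Since $m!\ge(m/e)^m$, the sum is bounded for large $n$. Thus (7) holds for small $\delta_0$.

*Step 3: the separation.* By (4) and (15), $\Psi_c(f_1)-\Psi_c(f_0)$ equals $\delta_0n^{-1/2}$ times the expectation of $P\{B(cA-a_0)\}$ multiplied by a weight. The weight lies between two positive constants. By (23), $P\{B(cA-a_0)\}\ge-1$.

The event $a_0-cA\ge(1-\varepsilon)(1-c)a_0$ has positive probability. On it, (14) and (23) give
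$$\log P\{B(cA-a_0)\}\ge\{2-o(1)\}\{MB(1-\varepsilon)(1-c)a_0\}^{1/2}.$$
The right side is $\{(1-\varepsilon)(1-2\varepsilon)^{1/2}-o(1)\}\Gamma_n$. Choose $\varepsilon$ small and apply Lemma 1.

**Upper bound.** Return to the definitions in Section 3.2, and take $\delta$ small enough that $a_1-\delta>2(a_0+\delta)$. With probability tending to one, $\hat a_1\ge2\hat a_0$. Then $t/m(t)\in[\hat a_0,\hat a_1]$ for all $t\ge\hat a_0$.

The bins have width $b\asymp\ell n^{-1/2}$. The errors $\hat A_i-A_i$, and the error of the empirical distribution function of the $A_i$, are uniformly $O_p(n^{-1/2})$. By Condition 5, every bin therefore contains at least $C^{-1}nb$ subjects with probability tending to one.

Fix $s=c\hat A_i$ for some $i$, and put $x_*=B\{(1-c)a_0+2\delta\}$. Then $-x_*\le x_s\le C\log\ell$. By (13) and (14), $|L_j(x_s)|\le\ell^Ce^{2(jx_*)^{1/2}}$. Orthonormality gives
$$\mathcal K^2:=\int_{\hat a_0}^\infty k_s(t)^2e^{x_t}\,dt=B\sum_{j=0}^ML_j(x_s)^2\le\ell^Ce^{4(Mx_*)^{1/2}}. \tag{24}$$
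The error $\hat\Phi(s)-\Phi(s)$ has four parts.

*Truncation of the series.* Apply (13) with $z=\gamma W/B$. Since $W$ is bounded, $\Phi(t)=\sum_j\phi_jL_j(x_t)$ with $|\phi_j|\le C(C/B)^j$. Since $x_*\le M$ for large $n$,
$$\Big|\Phi(s)-\int_{\hat a_0}^\infty k_s\Phi\Big|\le\ell^C\sum_{j>M}(C/B)^je^{2j}\le n^{-(1+\delta)/2+o(1)}.$$

*Truncation of the integral.* We have $\Phi(t)\le e^{Ct}$ and $B\to\infty$. By the Cauchy–Schwarz inequality, $\int_{\hat a_1\lfloor\ell\rfloor}^\infty|k_s|\Phi\le n^{-1}\mathcal K$ for large $n$.

*Binning and Stage 1.* By (4), $|E\{\tilde\Phi(t)\mid\mathcal G\}-\Phi(t)|\le C^{m(t)}b$ when $m(t)\le\ell$. The integral $\int_{\hat a_0}^\infty C^{2m(t)}e^{-x_t}dt$ is bounded for large $n$. The resulting bias is thus at most $Cb\mathcal K$.

*Variance.* A Poisson variable with bounded mean $\lambda$ satisfies
$$E\{(Y)_m^2\}=\sum_{j=0}^m\binom mj^2j!\,\lambda^{2m-j}\le C^mm!.$$
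For $m=m(t)\le\ell$ and large $n$,
$$C^mm!\le\ell^{(1+\delta)m}=e^{B\hat a_1m}\le\ell^Ce^{x_t}.$$
For fixed $m$, the bin averages are conditionally independent, with variances at most $C^mm!/(nb)$. Each is multiplied by the integral of $k_s$ over an interval of length at most $mb$. By the Cauchy–Schwarz inequality, their weighted sum has variance at most
$$\ell^Cn^{-1}\int_{\{m(t)=m\}}k_s(t)^2e^{x_t}\,dt .$$
There are at most $\ell$ values of $m$, so $\operatorname{var}\{\hat\Phi(s)\mid\mathcal G\}\le\ell^Cn^{-1}\mathcal K^2$.

By (24), the conditional root mean squared error of $\hat\Phi(c\hat A_i)$ is at most $\ell^Cn^{-1/2}e^{2(Mx_*)^{1/2}}$, uniformly in $i$. Minkowski's inequality gives the same bound for the average in (5). That average, with $\hat\Phi$ replaced by $\Phi$, equals $\Psi_c+O_p(n^{-1/2})$.

Finally, $\log\ell=o(\Gamma_n)$. The ratio $2(Mx_*)^{1/2}/\Gamma_n$ converges in probability to a constant, and that constant tends to one as $\delta\downarrow0$. ∎

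### S6. Proof of Theorem 4

Choose $\mathcal W$ close enough to zero that $\beta_0+X'\beta+|\gamma|Aw\le-\lambda$ for all $w\in\mathcal W$ and some $\lambda>0$. Apply Lemma 6 with $P=L_M$ and $B=\lambda/a_1$. By (14), the right side of (16) is at most $C_1^M$ for a constant $C_1>1$. With $M=\lfloor\ell/(4\log C_1)\rfloor$, we have $f_1\in\mathcal F$ for large $n$.

For $u<0$, $\sigma(u)=\sum_{m\ge1}(-1)^{m-1}e^{mu}$. By (15), for $b\in\{c,1\}$,
$$\int\sigma(\beta_0+X'\beta+\gamma bAw)\,g(w)\,dw=\sum_{m\ge1}(-1)^{m-1}d_mL_M\{B(mbA-a_0)\}, \tag{25}$$
where $0<d_m\le Cme^{-m\lambda}$ and $d_1\ge C^{-1}$. By (13), each term with $mbA\ge a_0$ is at most $Cme^{-m\lambda/2}$ in absolute value.

For $b=1$ every term is of this kind, so (25) is bounded. The probabilities $\pi_0(y\mid X)$ are bounded away from zero, and hence (7) holds for small $\delta_0$.

For $b=c$, choose $c<c'<\min(1,2c)$. The event $cA\le c'a_0$ has positive probability. By (14), the expectation of the first term in (25) is at least
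$$C^{-1}\exp\big[\{2-o(1)\}\{MB(1-c')a_0\}^{1/2}\big]-C.$$
The remaining terms sum in absolute value to at most $C\exp[2\{MB(1-2c)_+a_0\}^{1/2}]$, which is of smaller order. Hence $\Psi_c(f_1)-\Psi_c(f_0)\ge n^{-1/2}\exp(a\ell^{1/2})$ for some $a>0$ and all large $n$. Apply Lemma 1. ∎
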